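# The Margin Threshold for Clustering in the Boolean Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study clustering with outliers in the model of Dinur and Goldenberg: a $\delta$ fraction of a set $X\subset\{-1,1\}^n$ has correlation at least $\varepsilon$ with a hidden center $z\in\{-1,1\}^n$. We keep $\delta$ fixed, let $\varepsilon$ be arbitrarily small, and ask what share of the margin $\varepsilon$ a polynomial time algorithm can keep if its cluster only has to contain *some* constant fraction of $X$.

The answer is exactly $\sqrt\delta$. For every $\rho<\sqrt\delta$ we find a center with margin $\rho\varepsilon$ on a constant fraction of the points. For every $\rho>\sqrt\delta$ this is NP-hard, however small the constant. For real centers in an $\ell_p$ ball, $2\le p<\infty$, there is no such threshold.

More generally, we determine the threshold when $k$ hidden clusters together contain a $\delta$ fraction of $X$. As $\delta\to1$ it tends to $4/5$ for two clusters, to $3/5$ for three, and to $1/\sqrt k$ precisely when $k$ is a perfect square. Below the threshold we also determine how much of $X$ can be efficiently covered by a list of constant size. For $k=1$ the fraction is $(\delta-\rho^2)/(1-\rho^2)$. The lower bounds use the recent Unique Games Theorem.

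## 1 Introduction

Let $X\subset\{-1,1\}^n$ be a set of $N$ points. Some of them are slightly correlated with one of a few hidden centers, and the others are arbitrary. We would like to find a short list of centers that explains a noticeable part of $X$. We write $\langle x,z\rangle=\frac1n\sum_i x_iz_i$, and use the following definition, which for $k=1$ is due to Dinur and Goldenberg [DG13].

**Definition 1.1.** The *cluster* of $z$ at *margin* $\varepsilon$ is $C_\varepsilon(z)=\{x\in X:\langle x,z\rangle\ge\varepsilon\}$. For a list $L$, put $C_\varepsilon(L)=\bigcup_{z\in L}C_\varepsilon(z)$. A point $z\in\{-1,1\}^n$ is a *$(\delta,\varepsilon)$-center* if $|C_\varepsilon(z)|\ge\delta N$. The set $X$ is *$(k,\delta,\varepsilon)$-centered* if $|C_\varepsilon(L)|\ge\delta N$ for some list $L$ of $k$ points of $\{-1,1\}^n$.

When $\varepsilon$ and $\delta$ are constants, [DG13] find a center that nearly matches both, but their running time is exponential in $1/\varepsilon^2$. For small $\varepsilon$ their polynomial time algorithm returns a $(2\delta\varepsilon,\varepsilon^2)$-center, which keeps a vanishing share of both the margin and the points. We ask:

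> Fix $k$ and $\delta$. For which $\rho$ can one efficiently find, in every $(k,\delta,\varepsilon)$-centered set and for every $\varepsilon$, a cluster of margin $\rho\varepsilon$ that contains a constant fraction of the points?

Equivalently, at which margins can a list of constant size cover a constant fraction of $X$? One might expect a smooth tradeoff, in which every $\rho<1$ is possible at the price of a smaller constant. This is what happens for Euclidean centers. In the hypercube there is instead a sharp threshold, at the following value.

**Definition 1.2.** For $k\ge1$ and $0<\delta\le1$, let $\rho_k(\delta)=1/b_k(\delta)$, where

$$b_k(\delta)=\max_Y\left\{\mathbb E Y+\sqrt{\frac{1-\delta}{\delta}\operatorname{Var}Y}+\sqrt{\frac{k-1}{\delta}\,(1-\mathbb E Y^2)}\right\}.$$

Here $Y$ ranges over random variables with values in $I_k=\{-1,-1+\frac2k,\dots,1\}$, the set of averages of $k$ signs.

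In Section 5 we check that $\rho_k$ is continuous and strictly increasing, that it tends to $0$ with $\delta$, and that

$$\rho_1(\delta)=\sqrt\delta,\qquad \rho_2(1)=\tfrac45,\qquad\rho_3(1)=\tfrac35,\qquad\rho_k(\delta)\ge\sqrt{\delta/k}.$$

At $\delta=1$ the last inequality is tight if and only if $k$ is a perfect square.

### 1.1 Upper Bounds

Our main algorithm reaches every margin below the threshold.

**Theorem 1.3.** *Fix $k\ge1$, $0<\delta\le1$ and $0<\rho<\rho_k(\delta)$. There are a constant $c>0$ and randomized algorithms that, given $X$ and $\varepsilon$, solve the following problems in time $\mathrm{poly}(n,N)$.*

1. *If $X$ is $(k,\delta,\varepsilon)$-centered, find a $(c,\rho\varepsilon)$-center.*
2. *For any $X$ and $0<\eta<1$, find a list $L$ of at most $\lceil c^{-1}\ln(1/\eta)\rceil$ centers such that $X\setminus C_{\rho\varepsilon}(L)$ either has at most $\eta N$ points or is not $(k,\delta,\varepsilon)$-centered.*

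The method does not need $\delta$ to be constant. Whenever $X$ has a $(\delta,\varepsilon)$-center, Lemma 3.1 finds an $(\Omega(\tau^{13}\delta),(1-3\tau)\sqrt\delta\,\varepsilon)$-center in time $\mathrm{poly}(n,N,1/\tau)$. It was asked in [DG13] how hard it is to reach a margin much larger than $\varepsilon^2$ on a nontrivial fraction of the points. This shows that it can be done in polynomial time whenever $\delta\gg\varepsilon^2$.

The algorithm solves a semidefinite relaxation, which assigns a vector $v_i$ to each coordinate. The usual ways to round such vectors lose a constant factor in the margin, such as $\sqrt{2/\pi}$ or Grothendieck's constant, and would miss the threshold. We show that one can find signs whose correlation with $x$ is almost the full length of $\frac1n\sum_ix_iv_i$, for a constant fraction of the points $x$. To do so we replace the vectors by the optimum of a second program, which has a logarithmic objective, and round that solution.

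Our next result shows that almost all of the margin can be kept if the center may leave the hypercube, or if the cluster may shrink with $\varepsilon$. Write $\|y\|_p=(\frac1n\sum_i|y_i|^p)^{1/p}$.

**Theorem 1.4.** *Let $0<\tau\le1/4$. In each of the following cases, a randomized algorithm finds $y$ with $|C_{(1-\tau)\varepsilon}(y)|\ge\delta'N$ in time $\mathrm{poly}(n,N,1/\delta')$.*

1. *Let $p\ge2$ be an integer, and suppose $|C_\varepsilon(z)|\ge\delta N$ for some $z\in\mathbb R^n$ with $\|z\|_p\le1$. Then $y\in\mathbb R^n$ satisfies $\|y\|_p\le1$, and $\delta'=\exp(-O(p/(\tau^2\delta)))$.*
2. *Suppose $X$ has a $(\delta,\varepsilon)$-center. Then $y\in\{-1,1\}^n$, and $\delta'=(\tau\varepsilon)^{O(1/(\tau^3\delta))}$.*

### 1.2 Lower Bounds

Above the threshold, no constant fraction can be found. In particular, the dependence on $\varepsilon$ in Item 2 of Theorem 1.4 cannot be removed unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

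**Theorem 1.5.** *Fix $k\ge1$, $0<\delta<1$, $\rho>\rho_k(\delta)$ and $\eta,\alpha>0$. Given $X$ and $\varepsilon\ge n^{-\alpha}$, it is NP-hard to distinguish between the following cases:*

- *$X$ is $(k,\delta,\varepsilon)$-centered.*
- *$X$ has no $(\eta,\rho\varepsilon)$-center.*

For example, suppose two clusters contain all but a sufficiently small constant fraction of $X$. At margin $0.79\varepsilon$ we can cover 99% of $X$ by a constant number of centers. At margin $0.81\varepsilon$ it is NP-hard to cover 1% of $X$ by any constant number of centers. The next theorem gives the whole curve below the threshold.

**Theorem 1.6.** *Fix $k\ge1$, $0<\delta<1$ and $0<\rho<\rho_k(\delta)$. Let $\delta_*$ be the solution of $\rho_k(\delta_*)=\rho$, so that $\delta_*=\rho^2$ when $k=1$, and put*

$$\varphi_*=\frac{\delta-\delta_*}{1-\delta_*}.$$

*For every constant $\eta>0$ the following hold.*

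1. *Given a $(k,\delta,\varepsilon)$-centered set, one can find in randomized polynomial time a list $L$ of constant size with $|C_{\rho\varepsilon}(L)|\ge(\varphi_*-\eta)N$.*
2. *For every constant $\ell$, it is NP-hard to distinguish $(k,\delta,\varepsilon)$-centered sets from sets in which every list $L$ of $\ell$ centers has $|C_{\rho\varepsilon}(L)|<(\varphi_*+\eta)N$.*

We sketch the reduction for $k=1$. A center encodes functions $g:\{-1,1\}^R\to[-1,1]$. A data point evaluates the multilinear extension of such a function at a random vector *outside* the cube. Up to a little smoothing, each entry of this vector is $1/\sqrt\delta$ with probability $\delta$ and $0$ otherwise. A dictator therefore takes the value $1/\sqrt\delta$ on a $\delta$ fraction of the points. But the entries have the same first two moments as a sign of mean $\sqrt\delta$. A function with low influences cannot tell the two distributions apart, so it almost never noticeably exceeds $1$.

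Two questions remain open:

- Below the threshold, what is the best fraction that a *single* center can efficiently cover? Theorem 1.6 settles this for lists.
- For $k\ge2$, does Theorem 1.5 hold at $\delta=1$, when there are no outliers at all?

### 1.3 Related Work

#### 1.3.1 Upper Bounds

The closest work is [DG13], discussed above. That paper contrasts its Boolean centers with the Euclidean centers of Bădoiu, Har-Peled and Indyk [BHPI02]. Theorems 1.4 and 1.5 show that this distinction changes what can be computed efficiently. For Euclidean centers, Karnin et al. [KLLSW12] trade margin against discarded points, by reweighting and Gaussian rounding, when every point is far from a hidden hyperplane. Diakonikolas, Kane and Manurangsi [DKM19] study the related problem of properly learning halfspaces with a margin, with running times exponential in a power of the inverse margin.

Our rounding lemma has several precursors. Up to an unspecified constant factor in the margin, the existence of the signs is a form of the Maurey–Nikishin factorization of operators from $L_\infty$ to $L_0$ through $L_2$ [Mau74]. We need the factor to be $1-\tau$, and we need an algorithm. Regev and Toner [RT09] showed that two bits of communication eliminate Grothendieck's constant from the simulation of quantum correlations, and a short list plays a similar role here. The Gaussian identity in our proof is the one behind Rietz's method, as presented by Alon and Naor [AN06]. The logarithmic objective and its optimality condition are those of proportional fairness [Kel97].

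#### 1.3.2 Lower Bounds

For a particular constant $\delta$, [DG13] rule out a margin loss close to a factor $2$ together with a particular constant loss in cluster size. They also prove a polynomial gap in cluster size when the margin ratio is $1-o(1)$ and $\delta$ is polynomially small. Boucher et al. [BLLPW12] rule out an approximation scheme for the cluster size when the margin must be kept exactly. We know of no earlier tight bound on the margin.

We reduce from Unique Games. Its hardness was conjectured by Khot [Kho02] and is proved in the recent preprint [Ope26]. Only the statement of the conjecture is used. The composition with long codes follows [KKMO07], and the analysis uses the invariance principle of [MOO10]. Long code tests with signed coefficients appear in work on Grothendieck's problem [RS09]. Claim 4.4 is a discrete, approximate version of the classical fact that the second quantization of a contraction preserves positivity (see [Jan97, Chapter 4]).

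**Organization of the paper.** Section 2 states the two results that we import. Section 3 proves Theorems 1.3 and 1.4, and Section 4 proves Theorems 1.5 and 1.6. Section 5 evaluates the threshold.

## 2 Preliminaries

A *unique game* consists of a bipartite graph $(U,V,E)$ and a permutation $\pi_e$ of $[R]$ for every edge. A labeling $\lambda:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

**Theorem 2.1** (Unique Games Theorem, [Ope26, Theorem 1.1]). *For every $0<\nu<1/2$ there is an $R$ for which it is NP-hard to distinguish unique games of value at least $1-\nu$ from those of value at most $\nu$.*

Let $\Omega$ be a finite probability space of full support, and let $\chi_0=1,\chi_1,\dots$ be an orthonormal basis of $L_2(\Omega)$. A *multilinear polynomial* is an expression $Q=\sum_s c_s\prod_{i:s_i\ne0}y_{i,s_i}$, where $s\in\{0,\dots,|\Omega|-1\}^R$. The degree $|s|$ of a term is the number of nonzero entries of $s$. Set

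$$\mathrm{Inf}_i^{\le d}(Q)=\sum_{s_i\ne0,\ |s|\le d}c_s^2 .$$

We write $Q(\chi)$ for the result of substituting $y_{i,j}=\chi_j(\omega^i)$, where $(\omega^1,\dots,\omega^R)\in\Omega^R$ is random. We write $Q(G)$ for the result of substituting independent standard Gaussians $G_{i,j}$. Every $g:\Omega^R\to\mathbb R$ equals $Q(\chi)$ for a unique $Q$, and this defines its influences. They are convex functions of $g$, and $\sum_i\mathrm{Inf}_i^{\le d}(g)\le d$ if $|g|\le1$.

**Lemma 2.2** (Invariance Principle, [MOO10, Theorem 3.18]). *Fix $\Omega$, $d$, and a $C^3$ function $\Psi$ with bounded third derivative. There is a constant $C$, independent of $R$, such that if $Q$ has degree at most $d$, $\sum_{s\neq0}c_s^2\le1$, and $\mathrm{Inf}_i^{\le d}(Q)\le\kappa$ for all $i$, then*

$$|\mathbb E\Psi(Q(\chi))-\mathbb E\Psi(Q(G))|\le C\sqrt\kappa .$$

**Notation.** We use $u\cdot v$ and $\|v\|$ for the usual Euclidean product and norm. For a family of vectors $v=(v_1,\dots,v_n)$, we let $\langle x,v\rangle$ denote the vector $\frac1n\sum_ix_iv_i$. We assume $1/n\le\varepsilon\le1$ and $\delta\ge1/N$, which loses nothing for Boolean centers. As is customary, we suppress the exponentially small numerical errors in solving convex programs and sampling Gaussians. Our algorithms succeed with probability at least $1-2^{-n}$.

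## 3 Upper Bounds: Algorithms for Small Margins

### 3.1 Clustering Below the Threshold (Proof of Theorem 1.3)

The main step is to find one center.

**Lemma 3.1.** *Let $0<\tau<1$ and $c_\tau=\tau^4/2000$. There is a randomized algorithm, running in time $\mathrm{poly}(n,N,k,1/\tau)$, that either correctly reports that $X$ is not $(k,\delta,\varepsilon)$-centered, or finds a*

$$\left(\tfrac12\tau\delta c_\tau^3,\ \ (1-\tau)^2\rho_k((1-\tau)\delta)\,\varepsilon\right)\text{-center.}$$

*Proof of Theorem 1.3 using Lemma 3.1.* By continuity, there is a $\tau$ with $(1-\tau)^2\rho_k((1-\tau)\delta)\ge\rho$. This gives Item 1 with $c=\frac12\tau\delta c_\tau^3$. For Item 2, repeatedly apply the lemma to the points that are not yet covered. Stop when at most $\eta N$ points remain, or when the algorithm reports that they are not $(k,\delta,\varepsilon)$-centered. Each round covers at least a $c$ fraction of the remaining points, which bounds the list size. ∎

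Lemma 3.1 rests on the following rounding lemma, which we prove in Section 3.2.

**Lemma 3.2.** *Let $S\subset\{-1,1\}^n$ and $0<\tau<1$. The following can be done in randomized time $\mathrm{poly}(n,|S|,1/\tau)$.*

1. *Given vectors $v_1,\dots,v_n$, find $y\in\mathbb R^n$ with $|y_i|=\|v_i\|$ for all $i$, such that $\langle x,y\rangle\ge(1-\tau)\|\langle x,v\rangle\|$ for at least $c_\tau|S|$ points $x\in S$.*
2. *Given $f\in[-1,1]^n$, find $y\in\{-1,1\}^n$ such that $\langle x,y\rangle\ge(1-\tau)|\langle x,f\rangle|$ for at least $c_\tau|S|$ points $x\in S$.*

*Proof of Lemma 3.1.* We use a semidefinite program with a unit vector $e$, unit vectors $z_{a,i}$ for $a\in[k]$ and $i\in[n]$, and vectors $w_{x,a}$ for $x\in X$ and $a\in[k]$. Write

$$z_a=(z_{a,1},\dots,z_{a,n}),\qquad\bar z_i=\tfrac1k\sum_az_{a,i},\qquad w_x=\sum_aw_{x,a},\qquad p_x=w_x\cdot e.$$

The constraints are:

- **(a)** $\|w_{x,a}\|^2=w_{x,a}\cdot e$, and $w_{x,a}\cdot w_{x,a'}=0$ for $a\ne a'$.
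- **(b)** $\mathbb E_{x\in X}\,p_x\ge\delta$.
- **(c)** $\sum_aw_{x,a}\cdot\langle x,z_a\rangle\ge\varepsilon p_x$ for every $x$.
- **(d)** $(\bar z_i\cdot e,\|\bar z_i\|^2)$ lies in the convex hull of $\{(t,t^2):t\in I_k\}$ for every $i$.

These are linear conditions on the Gram matrix. If $X$ is $(k,\delta,\varepsilon)$-centered, they have a one-dimensional solution: take $e=1$, let $z_1,\dots,z_k$ be the centers, assign each covered point to one cluster containing it, and let $w_{x,a}$ indicate this assignment. So if the program is infeasible, we may report that $X$ is not centered.

Otherwise, take a solution. By (a), $p_x=\|w_x\|^2=\sum_a\|w_{x,a}\|^2$ and $p_x\in[0,1]$. Decompose $z_{a,i}=t_ie+u_i+d_{a,i}$, where

$$t_i=\bar z_i\cdot e,\qquad u_i=\bar z_i-t_ie,\qquad d_{a,i}=z_{a,i}-\bar z_i .$$

Let $v_i=k^{-1/2}(d_{1,i},\dots,d_{k,i})$ be the scaled concatenation. Then $\|v_i\|^2=1-\|\bar z_i\|^2$. By (d), for each $i$ there is an $I_k$-valued random variable $Y_i$ with

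$$t_i=\mathbb EY_i,\qquad\|u_i\|^2=\operatorname{Var}Y_i,\qquad\|v_i\|^2=1-\mathbb EY_i^2.\tag{1}$$

Put $\delta_1=(1-\tau)\delta$, $\beta=\sqrt{(1-\delta_1)/\delta_1}$, $\gamma=\sqrt{(k-1)/\delta_1}$ and $b=b_k(\delta_1)$.

> **Algorithm 1: Decompose and Round**
>
> 1. Let $X_1=\{x\in X:p_x\ge\delta_1\}$.
> 2. Apply Item 1 of Lemma 3.2 to $X_1$ and $u$. Let $y'$ be the output, and let $X_2\subseteq X_1$ be the set on which its guarantee holds.
> 3. Apply it to $X_2$ and $v$, obtaining $y''$ and $X_3\subseteq X_2$.
> 4. Choose a sign $s$ for which $X_4=\{x\in X_3:s\langle x,t\rangle\ge0\}$ contains at least half of $X_3$.
> 5. Let $f=(st+\beta y'+\gamma y'')/b$. Apply Item 2 of Lemma 3.2 to $X_4$ and $f$, and output the result.

By (1) and Definition 1.2, applied to $Y_i$ and to $-Y_i$, we have $|t_i|+\beta\|u_i\|+\gamma\|v_i\|\le b$. Hence $f\in[-1,1]^n$, as Step 5 requires.

**Claim 3.3.** *Every $x\in X_1$ satisfies $\langle x,t\rangle+\beta\|\langle x,u\rangle\|+\gamma\|\langle x,v\rangle\|\ge\varepsilon$.*

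*Proof.* Write $p=p_x$. Constraint (c) reads

$$\varepsilon p\le p\langle x,t\rangle+w_x\cdot\langle x,u\rangle+\sum_aw_{x,a}\cdot\langle x,d_a\rangle .$$

Every $u_i$ is orthogonal to $e$, so in the second term we may replace $w_x$ by $w_x-pe$, whose squared norm is $p(1-p)$. Since $\sum_ad_{a,i}=0$, in the third term we may replace $w_{x,a}$ by $w_{x,a}-w_x/k$. We have

$$\sum_a\|w_{x,a}-w_x/k\|^2=p\left(1-\tfrac1k\right),\qquad\sum_a\|\langle x,d_a\rangle\|^2=k\|\langle x,v\rangle\|^2 .$$

Cauchy–Schwarz now gives

$$\varepsilon p\le p\langle x,t\rangle+\sqrt{p(1-p)}\,\|\langle x,u\rangle\|+\sqrt{(k-1)p}\,\|\langle x,v\rangle\|.$$

Divide by $p$ and use $p\ge\delta_1$. ∎

For $x\in X_4$, the claim yields

$$b\langle x,f\rangle\ge|\langle x,t\rangle|+(1-\tau)\big(\beta\|\langle x,u\rangle\|+\gamma\|\langle x,v\rangle\|\big)\ge(1-\tau)\varepsilon .$$

Thus the output has margin $(1-\tau)^2\varepsilon/b$ on at least $c_\tau|X_4|\ge\frac12c_\tau^3|X_1|$ points. Finally, (b) gives $\delta\le\delta_1+|X_1|/N$, so $|X_1|\ge\tau\delta N$. ∎

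### 3.2 Rounding Without Losing Margin (Proof of Lemma 3.2)

Item 2 follows from Item 1. Take orthonormal vectors $e_0,\dots,e_n$ and set $v_i=f_ie_0+\sqrt{1-f_i^2}\,e_i$. These are unit vectors, and $\|\langle x,v\rangle\|\ge|\langle x,f\rangle|$.

For Item 1, we may assume that some $v_i$ is nonzero. Let $M=|S|$, and let $\mathcal Z$ be the set of positive semidefinite matrices with $Z_{ii}=\|v_i\|^2$ for all $i$. Define

$$q_x(Z)=\frac{x^{\mathsf T}Zx}{n^2},\qquad F(Z)=\mathbb E_{x\in S}\ln q_x(Z).$$

We compute $Z\in\mathcal Z$ that maximizes the concave function $F$ up to an additive error $\tau^2/(32M)$. The singularity of the logarithm causes no difficulty. If $Z_0$ is the diagonal matrix in $\mathcal Z$, an exact maximizer $Z^*$ satisfies the first order condition $\mathbb E_x[q_x(Z_0)/q_x(Z^*)]\le1$. So we may add the constraints $q_x(Z)\ge q_x(Z_0)/(2M)$.

**Claim 3.4.** *Every $Z'\in\mathcal Z$ satisfies $\mathbb E_x[q_x(Z')/q_x(Z)]\le1+\tau$.*

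*Proof.* Suppose not. After moving $Z'$ towards $Z$, we may assume that $h_x=q_x(Z')/q_x(Z)$ has mean exactly $1+\tau$. Then $0\le h_x\le2M$, and $\mathbb E(h_x-1)^2\le\mathbb Eh_x^2\le4M$. Take $\lambda=\tau/(8M)$. Since $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$,

$$F((1-\lambda)Z+\lambda Z')-F(Z)=\mathbb E\ln(1+\lambda(h_x-1))\ge\lambda\tau-4M\lambda^2=\frac{\tau^2}{16M}.$$

This contradicts the choice of $Z$. ∎

Let $w_1,\dots,w_n$ have Gram matrix $Z$. Draw a standard Gaussian vector $g$ and set $y_i=\|w_i\|\operatorname{sign}(g\cdot w_i)$. With $s_x=\|\langle x,w\rangle\|=\sqrt{q_x(Z)}$, define

$$G_x=\frac{g\cdot\langle x,w\rangle}{s_x},\qquad W_x=\frac{\langle x,y\rangle}{s_x},\qquad r_x=\frac{\|\langle x,v\rangle\|}{s_x}.$$

Each $G_x$ is a standard Gaussian. By rotation invariance $\mathbb E[y_ig]=\sqrt{2/\pi}\,w_i$, and therefore

$$\mathbb E_g[W_xG_x]=\sqrt{2/\pi}=\mathbb E_g|G_x|.\tag{2}$$

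Both $yy^{\mathsf T}$ and the Gram matrix of $v$ belong to $\mathcal Z$. Claim 3.4 thus gives $\mathbb E_xW_x^2\le2$ for every $g$, and $\mathbb E_xr_x\le\sqrt{1+\tau}\le1+\tau/2$. Using (2),

$$\mathbb E_{x,g}\big[|G_x|\,(|W_x|-(1-\tau)r_x)\big]\ge\sqrt{2/\pi}\,\big(1-(1-\tau)(1+\tau/2)\big)\ge\sqrt{2/\pi}\cdot\frac\tau2 .$$

Let $\mathcal E$ be the event $|W_x|\ge(1-\tau)r_x$. By Hölder's inequality, the left side is at most

$$\mathbb E\big[|G_x||W_x|\mathbf 1_{\mathcal E}\big]\le(\mathbb EG_x^4)^{1/4}(\mathbb EW_x^2)^{1/2}\Pr[\mathcal E]^{1/4}\le(12\Pr[\mathcal E])^{1/4}.$$

Hence $\Pr[\mathcal E]\ge\tau^4/(48\pi^2)\ge4c_\tau$. The symmetry $g\mapsto-g$ gives $\Pr_{x,g}[W_x\ge(1-\tau)r_x]\ge2c_\tau$. So with probability at least $c_\tau$ over $g$, the vector $y$ works for a $c_\tau$ fraction of $S$. This can be checked, and we repeat until it holds. ∎

### 3.3 Keeping Almost All of the Margin (Proof of Theorem 1.4)

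*Item 1.* We find a unit vector $e$, vectors $v_1,\dots,v_n$, and vectors $w_x$ for $x\in X$, such that, with $q_x=w_x\cdot e$,

$$\tfrac1n\sum_i\|v_i\|^p\le1,\qquad\mathbb E_xq_x\ge\delta,$$

and for every $x$,

$$\|w_x\|^2=q_x,\qquad\|(w_x\cdot v_i)_{i\le n}\|_p\le q_x,\qquad w_x\cdot\langle x,v\rangle\ge\varepsilon q_x.$$

Since $p\ge2$, these constraints are convex in the Gram matrix. They are satisfied by $e=1$, $v_i=z_i$ and $w_x=\mathbf 1[x\in C_\varepsilon(z)]$. Draw a standard Gaussian vector $g$, put $h_i=g\cdot v_i$, and let $y=h/\|h\|_p$.

At least a $\delta/2$ fraction of the points have $q_x\ge\delta/2$. Fix such a point, and let $m_i=w_x\cdot v_i/q_x$. Then $\|m\|_p\le1$ and $\langle x,m\rangle\ge\varepsilon$. Write $h=sm+h'$, where $s=g\cdot w_x$ and $h'_i=g\cdot(v_i-m_iw_x)$. The vector $v_i-m_iw_x$ is the component of $v_i$ orthogonal to $w_x$. So $h'$ is independent of $s$, and $\mathbb E\|h'\|_p^p\le p^{p/2}$.

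By Markov's inequality and symmetry, with probability at least $1/4$ we have both $\|h'\|_p\le2\sqrt p$ and $\langle x,h'\rangle\ge0$. Independently, $s\ge2\sqrt p/\tau$ with probability $\exp(-O(p/(\tau^2\delta)))$, since $s$ has variance at least $\delta/2$. When all three events hold,

$$\langle x,y\rangle\ge\frac{s\varepsilon}{s+2\sqrt p}\ge(1-\tau)\varepsilon .$$

The expected fraction of covered points is therefore $\exp(-O(p/(\tau^2\delta)))$. Repeating the rounding gives a $y$ that attains at least half of this bound.

*Item 2.* Apply Item 1 with $p=\lceil\frac2\tau\ln\frac1{\tau\varepsilon}\rceil$, so that $(1+\tau)^{-p}\le\tau\varepsilon$. Let $f$ be $y/(1+\tau)$ with every coordinate truncated to $[-1,1]$. Truncation moves a number $t$ by at most $|t|^p$, so it changes each correlation by at most $\tau\varepsilon$. Thus $\langle x,f\rangle\ge(1-3\tau)\varepsilon$ on $C_{(1-\tau)\varepsilon}(y)$. Item 2 of Lemma 3.2 gives a Boolean center with margin $(1-4\tau)\varepsilon$ on a $c_\tau$ fraction of this set. Running the argument with $\tau/4$ in place of $\tau$ completes the proof. ∎

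## 4 Hardness of Clustering Above the Threshold

Both of our lower bounds follow from one statement.

**Theorem 4.1.** *Fix integers $k,\ell\ge1$, rationals $0<\delta_0<1$ and $0\le\varphi<1$, and reals $\eta,\alpha>0$. Fix also $\rho>\rho_k(\delta_0)$ and $0<\delta<\varphi+(1-\varphi)\delta_0$. Given $X$ and $\varepsilon\ge n^{-\alpha}$, it is NP-hard to distinguish between the following cases:*

- *$X$ is $(k,\delta,\varepsilon)$-centered.*
- *Every list $L$ of $\ell$ centers has $|C_{\rho\varepsilon}(L)|<(\varphi+\eta)N$.*

*Proof of Theorem 1.5 using Theorem 4.1.* Take $\varphi=0$, $\ell=1$, and a rational $\delta_0>\delta$ so close to $\delta$ that $\rho>\rho_k(\delta_0)$. ∎

*Proof of Theorem 1.6 using Theorems 1.3 and 4.1.* For Item 1, take $\delta_0\in(\delta_*,\delta)$. Then $\rho<\rho_k(\delta_0)$, and we apply Item 2 of Theorem 1.3 with $\delta_0$. Let $\mu$ be the fraction of points left uncovered. If $\mu\le\eta$ we are done. Otherwise, the $k$ promised clusters contain less than a $\delta_0$ fraction of the uncovered points. Hence $\delta\le1-\mu+\delta_0\mu$, that is, $1-\mu\ge(\delta-\delta_0)/(1-\delta_0)$. This is at least $\varphi_*-\eta$ if $\delta_0$ is close enough to $\delta_*$.

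For Item 2, take a rational $\varphi<1$ in $(\varphi_*,\varphi_*+\eta/2)$. Then $\varphi+(1-\varphi)\delta_*>\delta$, and this remains true with some rational $\delta_0<\delta_*$ in place of $\delta_*$. Since $\rho>\rho_k(\delta_0)$, we can apply Theorem 4.1 with $\eta/2$. ∎

We prove Theorem 4.1 in two steps. The first gives hardness for points with rational coordinates, and the second moves these points into the hypercube.

**Lemma 4.2.** *Fix $k$, a rational $0<\delta_0<1$, $b<b_k(\delta_0)$ and $\zeta>0$. Given a rational $M\times m$ matrix $A$ with entries bounded by a constant, it is NP-hard to distinguish between the following cases:*

- *(Completeness) There are $f^1,\dots,f^k\in\{-1,1\}^m$ such that $\max_a(Af^a)_j\ge b$ for at least a $\delta_0-\zeta$ fraction of the rows $j$.*
- *(Soundness) For every $f\in[-1,1]^m$, we have $(Af)_j>1+\zeta$ for at most a $\zeta$ fraction of the rows.*

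**Lemma 4.3.** *Let $A$ be a rational $M\times m$ matrix, let $D\ge m\max|A_{ji}|$ and $n_0$ be positive integers, and let $0<\zeta<1$. In time polynomial in the size of $A$ and in $D,n_0,1/\zeta$, one can construct distinct points $x_{j,t}\in\{-1,1\}^n$, where $n\ge n_0$, $j\in[M]$, and $t$ ranges over a finite set, with the following property. There is a map $z\mapsto f_z$ from $\{-1,1\}^n$ to $[-1,1]^m$, whose image contains $\{-1,1\}^m$, such that for all $z$ and $j$,*

$$\Pr_t\big[\,|D\langle x_{j,t},z\rangle-(Af_z)_j|>\zeta\,\big]\le\zeta .$$

*Proof of Theorem 4.1 using Lemmas 4.2 and 4.3.* Choose a rational $b$ with $1/\rho<b<b_k(\delta_0)$. Then choose a rational $\zeta>0$ so small that

$$\rho(b-\zeta)>1+2\zeta,\qquad\varphi+(1-\varphi)\delta_0-2\zeta\ge\delta,\qquad2\ell\zeta<\eta .$$

Take a matrix from Lemma 4.2 and add a zero column. Add new rows that equal $b$ in this column and $0$ elsewhere, so that they form a $\varphi$ fraction of all rows. If necessary, first repeat all the old rows equally often. Apply Lemma 4.3 with the least admissible $D$, and with $\varepsilon=(b-\zeta)/D$ and $n_0=\lceil1/\varepsilon\rceil^{\lceil1/\alpha\rceil}$. Since $D=O(m)$, this takes polynomial time.

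**Completeness:** Extend each $f^a$ by $1$ in the new column, and take $z^a$ with $f_{z^a}=f^a$. At least a $\varphi+(1-\varphi)\delta_0-\zeta$ fraction of the rows have $(Af^a)_j\ge b$ for some $a$. At least a $1-\zeta$ fraction of the points of such a row lie in $C_\varepsilon(z^a)$. So $X$ is $(k,\delta,\varepsilon)$-centered.

**Soundness:** If $x_{j,t}\in C_{\rho\varepsilon}(z)$, then $D\langle x_{j,t},z\rangle>1+2\zeta$. So either $(Af_z)_j>1+\zeta$, or the error in Lemma 4.3 exceeds $\zeta$. Each center therefore covers at most $2\zeta N$ points from the old rows, and $\ell$ centers cover at most $(\varphi+2\ell\zeta)N$ points in total. ∎

### 4.1 The Reduction from Unique Games (Proof of Lemma 4.2)

Decreasing $\zeta$ only strengthens the lemma, so assume $b+2\zeta<b_k(\delta_0)$.

**The gadget.** We use two probability spaces. The first describes one coordinate of the $k$ centers. Let $Y$ attain the maximum in the definition of $b_k(\delta_0)$. Draw $Y$, and then draw $\omega\in\{-1,1\}^k$ uniformly among the strings whose average $\bar\omega$ is $Y$. Call the resulting space, restricted to its support, $\Omega$.

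The second space describes the cluster to which a point belongs, with $0$ for an outlier. It is $\Lambda=\{0,1,\dots,k\}$, where $0$ has probability $1-\delta_0$ and every other element has probability $\delta_0/k$. On $\Lambda$ define the unit norm functions

$$\psi_0(\xi)=\frac{\mathbf 1[\xi\ne0]-\delta_0}{\sqrt{\delta_0(1-\delta_0)}},\qquad\psi_a(\xi)=\frac{k\,\mathbf 1[\xi=a]-\mathbf 1[\xi\ne0]}{\sqrt{\delta_0(k-1)}}\quad(a\in[k]).$$

If $k=1$, set $\psi_1=0$ instead. Consider the assignment

$$1\mapsto1,\qquad\bar\omega-\mathbb EY\mapsto\sqrt{\operatorname{Var}Y}\,\psi_0,\qquad\omega_a-\bar\omega\mapsto\sqrt{1-\mathbb EY^2}\,\psi_a\quad(a\in[k]).$$

It preserves all inner products. Indeed, it preserves norms, and on each side the three groups of functions are mutually orthogonal. On each side the $k$ functions in the last group are exchangeable and sum to zero, so their inner products are determined by their norms.

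The assignment therefore extends to an isometry $J$ from the span $\mathcal H\subseteq L_2(\Omega)$ of these functions into $L_2(\Lambda)$. Let $J=0$ on $\mathcal H^\perp$, and for $0<\theta<1$ define

$$Tg=\mathbb Eg+\theta J(g-\mathbb Eg).$$

For $a\in[k]$ we have $\psi_0(a)=\sqrt{(1-\delta_0)/\delta_0}$ and $\psi_a(a)=\sqrt{(k-1)/\delta_0}$. Hence $(T\omega_a)(a)=\mathbb EY+\theta(b_k(\delta_0)-\mathbb EY)$. Fix $\theta$ so close to $1$ that

$$(T\omega_a)(a)\ge b+2\zeta\qquad\text{for all }a\in[k].\tag{3}$$

So $T$ can map a bounded function far outside $[-1,1]$. The next claim says that its tensor powers essentially cannot do this to functions of low influence.

**Claim 4.4.** *There are $d$ and $\kappa>0$ such that, for every $R$ and every $g:\Omega^R\to[-1,1]$ with $\max_i\mathrm{Inf}_i^{\le d}(g)\le\kappa$,*

$$\Pr_{\xi\in\Lambda^R}\big[(T^{\otimes R}g)(\xi)>1+\zeta/2\big]\le\zeta/2 .$$

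*Proof.* Let $\Psi\ge0$ be an even, convex, 1-Lipschitz $C^3$ function with bounded third derivative that vanishes exactly on $[-1,1]$. Choose an orthonormal basis $\chi_0=1,\chi_1,\dots$ of $L_2(\Omega)$ such that $\chi_0,\dots,\chi_r$ span $\mathcal H$. Put $\chi'_j=J\chi_j$ for $j\le r$, and complete these to an orthonormal basis of $L_2(\Lambda)$.

Write $g=Q(\chi)$. Let $Q_\theta$ be obtained from $Q$ by multiplying each coefficient $c_s$ by $\theta^{|s|}$. Let $P$ be the part of $Q_\theta$ of degree at most $d$. Let $P'$ be obtained from $P$ by setting $y_{i,j}=0$ for all $j>r$. Since $\sum_sc_s^2\le1$, orthonormality gives

$$\|Q_\theta(\chi)-P(\chi)\|_{L_2}\le\theta^d,\qquad\|T^{\otimes R}g-P'(\chi')\|_{L_2}\le\theta^d .$$

The value $Q_\theta(\chi)$ is the average of $g$ after each coordinate is resampled with probability $1-\theta$. It lies in $[-1,1]$, so $\mathbb E\Psi(P(\chi))\le\theta^d$.

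By multilinearity, $P'(G)$ is the conditional expectation of $P(G)$ given $\{G_{i,j}:j\le r\}$. Jensen's inequality gives $\mathbb E\Psi(P'(G))\le\mathbb E\Psi(P(G))$. We apply Lemma 2.2 to $P'$ on $\Lambda$ and to $P$ on $\Omega$, with a common constant $C=C(d)$:

$$\begin{aligned}\mathbb E\Psi(T^{\otimes R}g)&\le\theta^d+\mathbb E\Psi(P'(\chi'))\le\theta^d+C\sqrt\kappa+\mathbb E\Psi(P(G))\\&\le\theta^d+2C\sqrt\kappa+\mathbb E\Psi(P(\chi))\le2\theta^d+2C\sqrt\kappa .\end{aligned}$$

Choose $d$, and then $\kappa$, so that this is at most $\frac\zeta2\Psi(1+\frac\zeta2)$. Markov's inequality proves the claim. ∎

**The matrix.** Let $H=\max_{a,\xi}|(T\omega_a)(\xi)|$. Choose $0<\nu<1/2$ with $\sqrt\nu\le\zeta$, $2H\sqrt\nu\le\zeta$ and $\nu\le\zeta\kappa/(2d)$, and take a game from Theorem 2.1. A *random vertex* $v\in V$ will mean the endpoint in $V$ of a uniformly random edge.

The columns of $A$ are indexed by $U\times\Omega^R$, so a vector $f$ is a collection of functions $f_u:\Omega^R\to[-1,1]$. For $v\in V$, average over the edges at $v$:

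$$g_v(\omega^1,\dots,\omega^R)=\mathop{\mathbb E}_{e=(u,v)}f_u\big(\omega^{\pi_e(1)},\dots,\omega^{\pi_e(R)}\big).$$

The rows of $A$ are indexed by pairs $(v,\xi)\in V\times\Lambda^R$. They are repeated so that a uniform row consists of a random vertex and an independent sample from $\Lambda^R$. Since $\delta_0$ is rational and $R$ is constant, $O(|E|)$ rows suffice.

Fix a rational matrix $B$, of constant size, such that $|Bg-T^{\otimes R}g|\le\zeta/2$ pointwise whenever $|g|\le1$. Define $A$ by

$$(Af)_{(v,\xi)}=(Bg_v)(\xi).$$

Its entries are bounded in absolute value by the largest absolute value of an entry of $B$.

**Completeness:** Let $\lambda$ satisfy a $1-\nu$ fraction of the edges. Let $f^a_u(\omega^1,\dots,\omega^R)$ be the $a$-th sign of $\omega^{\lambda(u)}$. Since $T1=1$, the corresponding function $g_v^a$ satisfies

$$(T^{\otimes R}g^a_v)(\xi)=\mathop{\mathbb E}_{e=(u,v)}(T\omega_a)\big(\xi^{\pi_e(\lambda(u))}\big).$$

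With probability at least $1-\sqrt\nu$, at most a $\sqrt\nu$ fraction of the edges at a random vertex $v$ are violated. Given $v$, with probability $\delta_0$ the symbol $a=\xi^{\lambda(v)}$ is nonzero. When both events hold, (3) gives

$$(Af^a)_{(v,\xi)}\ge b+2\zeta-2H\sqrt\nu-\zeta/2\ge b .$$

This happens for at least a $(1-\sqrt\nu)\delta_0\ge\delta_0-\zeta$ fraction of the rows.

**Soundness:** Suppose the value is at most $\nu$, and fix $f$. Call $v$ *influential* if $\mathrm{Inf}^{\le d}_i(g_v)>\kappa$ for some $i$, and label it by such an $i$. Label the other vertices of $V$ arbitrarily. Label each $u\in U$ at random, choosing $i$ with probability at least $\mathrm{Inf}_i^{\le d}(f_u)/d$. At an influential vertex $v$ with label $i$, convexity shows that the expected fraction of satisfied edges is at least

$$\frac1d\mathop{\mathbb E}_{e=(u,v)}\mathrm{Inf}^{\le d}_{\pi_e^{-1}(i)}(f_u)\ge\frac1d\,\mathrm{Inf}_i^{\le d}(g_v)>\frac\kappa d .$$

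So a random vertex is influential with probability at most $\nu d/\kappa\le\zeta/2$. For every other vertex, Claim 4.4 shows that $(Af)_{(v,\xi)}>1+\zeta$ with probability at most $\zeta/2$ over $\xi$. ∎

### 4.2 Moving to the Hypercube (Proof of Lemma 4.3)

The construction is a deterministic variant of the coin flip step in [DG13, Lemma 4.5]. Let $q$ be the least prime with $q\ge16D^2/\zeta^3$. For every entry of $A$, choose $h_{ji}:\mathbb F_q\to\{-1,1\}$ whose mean is within $1/q$ of $mA_{ji}/D$. For $t\in\mathbb F_q^2$, define

$$x_{j,t}(i,s,r)=h_{ji}(s\cdot t),\qquad(i,s,r)\in[m]\times\mathbb F_q^2\times[K].$$

To make the points distinct, append a binary encoding of $(j,t)$. Choose the number $K$ of repetitions so that $n\ge n_0$ and the appended coordinates form at most a $1/q$ fraction of all coordinates. They then change each correlation by at most $2/q$.

Given $z$, let $\bar z(i,s)=\mathbb E_rz(i,s,r)$ and $f_z(i)=\mathbb E_s\bar z(i,s)$. Every vector in $\{-1,1\}^m$ arises in this way. With $\mathrm e(a)=\exp(2\pi\sqrt{-1}\,a/q)$, the correlation of $x_{j,t}$ with $z$ on the main coordinates is

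$$\mathbb E_i\sum_{c\in\mathbb F_q}\hat h_{ji}(c)\;\mathbb E_s\big[\bar z(i,s)\,\mathrm e(c\,s\cdot t)\big].$$

The contribution of $c=0$ is within $1/q$ of $(Af_z)_j/D$. For $c\ne0$, Parseval's identity on $\mathbb F_q^2$ shows that the inner expectation has $L_2$ norm at most $1/q$ as a function of a uniform $t$. Also $\sum_c|\hat h_{ji}(c)|\le\sqrt q$. Altogether, $\langle x_{j,t},z\rangle-(Af_z)_j/D$ has $L_2$ norm at most $3/q+1/\sqrt q\le4/\sqrt q$. By Markov's inequality, its absolute value exceeds $\zeta/D$ with probability at most $16D^2/(q\zeta^2)\le\zeta$. ∎

## 5 Evaluating the Threshold

It remains to prove the properties of $\rho_k$ stated in the introduction.

**Lemma 5.1.**

1. *The function $\rho_k$ is continuous and strictly increasing on $(0,1]$, and $\sqrt{\delta/k}\le\rho_k(\delta)\le\sqrt\delta$. In particular, $\rho_1(\delta)=\sqrt\delta$.*
2. *We have $\rho_k(1)=1/\sqrt k$ if and only if $k$ is a perfect square.*
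3. *We have $\rho_2(1)=4/5$ and $\rho_3(1)=3/5$.*

*Proof.* Write $b_k(\delta)=\max_Y\mathbf c(\delta)\cdot\mathbf s(Y)$, where

$$\mathbf c(\delta)=\left(1,\sqrt{\tfrac{1-\delta}\delta},\sqrt{\tfrac{k-1}\delta}\right),\qquad\mathbf s(Y)=\left(\mathbb EY,\sqrt{\operatorname{Var}Y},\sqrt{1-\mathbb EY^2}\right).$$

The vector $\mathbf s(Y)$ has norm $1$, and $\mathbf c(\delta)$ has norm $\sqrt{k/\delta}$.

1. It follows that $b_k$ is continuous and that $b_k(\delta)\le\sqrt{k/\delta}$. Taking $Y$ to be a sign of mean $\sqrt\delta$ gives $b_k(\delta)\ge1/\sqrt\delta$. Now let $\delta<\delta'$, and let $Y$ be optimal for $\delta'$. If the last two entries of $\mathbf s(Y)$ vanish, then $b_k(\delta')=1<b_k(\delta)$. Otherwise $\mathbf c(\delta)\cdot\mathbf s(Y)>\mathbf c(\delta')\cdot\mathbf s(Y)$, since the third entry can be nonzero only for $k\ge2$.

2. The equality $b_k(1)=\sqrt k$ holds exactly when some $\mathbf s(Y)$ equals $\mathbf c(1)/\sqrt k$. This means that $Y$ is the constant $1/\sqrt k$, so $\sqrt k$ must be a sum of $k$ signs. That is possible exactly when $\sqrt k$ is an integer, since it then has the same parity as $k$.

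3. Let $\sigma=\mathbb EY^2$. For $k=2$ we have $Y\in\{-1,0,1\}$, so $\mathbb EY\le\sigma$, with equality when $Y\in\{0,1\}$. Thus $b_2(1)=\max_\sigma(\sigma+\sqrt{1-\sigma})=5/4$, attained at $\sigma=3/4$. For $k=3$ we have $(Y-\frac13)(Y-1)\ge0$, so $\mathbb EY\le(3\sigma+1)/4$. The concave function $(3\sigma+1)/4+\sqrt{2(1-\sigma)}$ is maximized at $\sigma=1/9$, where it equals $5/3$. The constant $Y=1/3$ attains this value. ∎
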